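# A Short Proof of the Heavy-UCRL2 Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang and Sui (2021) showed that UCRL2, equipped with a robust mean estimator, has sublinear regret in communicating MDPs whose rewards have only finite $(1+\epsilon)$-th moments. We give a short proof of their main theorem, constants included. Rescaling the planner's output yields a one-step regret inequality that needs no upper bound on the optimistic rewards. A single counting inequality then pays for reward estimation, transition estimation, inexact planning and policy changes. The resulting bound holds for all horizons simultaneously and has a smaller heavy-tailed term.

## 1 Introduction

When rewards are heavy-tailed, empirical averages converge too unreliably to support the usual confidence intervals. Bubeck et al. (2013) overcame this for bandits by using robust mean estimators. Zhuang and Sui (2021) carried the idea to Markov decision processes (MDPs). Their main result, Theorem 1 of their paper, bounds the regret of Heavy-UCRL2, a variant of the UCRL2 algorithm of Jaksch et al. (2010).

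Their proof modifies the full UCRL2 analysis. It imports the guarantees for extended value iteration, an estimate for episodes with failed confidence sets, and a logarithmic bound on the number of episodes. It then adds a summation lemma, proved by induction with a binomial series. It also assumes that the optimistic value function has span at most the diameter times the range of the true mean rewards. That step needs further argument, because Heavy-UCRL2 does not confine its optimistic rewards to this range.

The simplest analysis of UCRL2 that we know is that of Lattimore and Szepesvári (2020, Chapter 38). It treats known rewards in $[0,1]$ and uses a solution of the optimistic Bellman equation. It bounds the confidence widths and the number of episodes by separate arguments. The sharper analyses of Fruit et al. (2020) and Bourel et al. (2020) intersect the reward intervals with a known range. Later work on heavy tails, such as Huang et al. (2023) and Chen et al. (2026), studies other algorithms in episodic problems.

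**Our Contribution.** We prove the theorem from the estimator's defining property, the Azuma–Hoeffding inequality and optional stopping. Two steps make the proof short.

- We multiply the planner's value function by the ratio of the true gain to the optimistic gain. The product has the required span however large the bonuses are. We use nothing about the planner except its stopping test.
- We charge every error other than one martingale to a power of the visit count, and sum these powers by sorting the counts. This replaces the induction, the use of Jensen's inequality and the logarithmic episode bound.

Several ingredients are known. The framework of optimism, telescoping and doubling is due to Jaksch et al. (2010). The bound "span at most gain times diameter" is due to Bartlett and Tewari (2009, Theorem 4). Our hitting-time argument for it and our use of one global confidence event follow Lattimore and Szepesvári. Comparing frozen counts with running counts is standard (e.g. Ouyang et al., 2017), and Russo and Van Roy (2013) sum confidence widths by sorting them. We have not seen the rescaling step elsewhere.

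## 2 Problem Statement

Let $M$ be an MDP with $S\ge2$ states and $A$ actions. Playing $a$ in state $s$ produces a reward with mean $\bar r(s,a)\in[r_{\min},r_{\max}]$ and a next state with law $p_{s,a}$. Given $(s,a)$, this outcome is drawn from a fixed law independently of the past. The reward may be unbounded, but it has a finite $(1+\epsilon)$-th moment for some $\epsilon\in(0,1]$.

We assume that $M$ has finite diameter $D$: for any states $s\ne s'$, some policy leads from $s$ to $s'$ in expected time at most $D$. Thus $D\ge1$. Let $\rho^*$ be the optimal long-run expected average reward, or *gain*. As in Section 2 of Zhuang and Sui, the regret is
$$
\Delta(T)=\sum_{t=1}^T\bigl(\rho^*-\bar r(s_t,a_t)\bigr).
$$

**Notation.** We write $\operatorname{sp}(u)=\max u-\min u$ and
$$
R_\Delta=r_{\max}-r_{\min},\qquad \theta=\frac{\epsilon}{1+\epsilon}\le\frac12,\qquad \iota=\log\frac{2SAT}{\delta},
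$$
where $\delta\in(0,1)$ is the confidence parameter.

## 3 Algorithm

### 3.1 Heavy-tailed Mean Estimation

Heavy-UCRL2 takes a *robust mean estimator* as input. This means that there are constants $v,c$ with the following property. For every pair $(s,a)$, every $n\ge1$ and every level $\alpha\in(0,1)$, the estimate $\hat\mu_{n,\alpha}$ formed from $n$ independent rewards satisfies
$$
\mathbb P\left(|\hat\mu_{n,\alpha}-\bar r(s,a)|>v^{1-\theta}\Bigl(\frac{c\log(1/\alpha)}{n}\Bigr)^{\theta}\right)\le2\alpha. \tag{1}
$$
Zhuang and Sui assume this with $\alpha$ on the right, so our hypothesis is slightly weaker. For example, if all rewards satisfy $\mathbb E|r|^{1+\epsilon}\le v$, the truncated mean satisfies (1) with $c=4^{1/\theta}$ (Bubeck et al., 2013, Lemma 1).

### 3.2 Heavy-UCRL2

Episode $k$ starts at time $t_k$. Let $N_k(s,a)$ count the earlier visits to $(s,a)$, and put $N_k^+=\max\{1,N_k\}$. Define
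$$
b(t,n)=v^{1-\theta}\Bigl(\frac{7c\log(2SAt/\delta)}{n}\Bigr)^{\theta},\qquad
d(t,n)=\sqrt{\frac{14S\log(2At/\delta)}{n}}. \tag{2}
$$
Write $b_k(s,a)$ and $d_k(s,a)$ for these radii at $t=t_k$ and $n=N_k^+(s,a)$. An episode has three steps.

1. **Estimate.** Compute the robust estimates $\hat r_k$ at level $(\delta/(2SAt_k))^7$, and set $\tilde r_k=\hat r_k+b_k$. Let $\mathcal P_k(s,a)$ be the set of distributions within $\ell_1$-distance $d_k(s,a)$ of the empirical transition law $\hat p_k(s,a)$.

2. **Plan.** Starting from zero, iterate the operator
$$
(L_ku)(s)=\max_a\ \max_{q\in\mathcal P_k(s,a)}\{\tilde r_k(s,a)+q\cdot u\}
$$
until the current vector $u_k$ satisfies
$$
\operatorname{sp}(L_ku_k-u_k)\le\eta/\sqrt{t_k}. \tag{3}
$$
Let $\pi_k(s)$ be a maximizing action in $(L_ku_k)(s)$.

3. **Act.** Follow $\pi_k$ until the pair about to be played has already been played $N_k^+$ times in this episode.

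**Planning accuracy.** Step 2 is extended value iteration, which halts for $\eta>0$ (Jaksch et al., 2010, Theorem 7). Our proof applies to any vector satisfying (3), including an exact solution with $\eta=0$.

**Unvisited pairs.** If $N_k(s,a)=0$, then $d_k(s,a)>2$, so $\mathcal P_k(s,a)$ contains every distribution. Such a pair must be initialized optimistically, meaning $\tilde r_k(s,a)\ge\bar r(s,a)$. This is implicit in Lemma 1 of Zhuang and Sui, which asserts that the confidence sets are valid from time 1. For the truncated mean, the default $\hat r_k=0$ suffices, since $|\bar r|\le v^{1-\theta}\le b_k$.

## 4 Theoretical Results

**Theorem 1.** *Let $B=v^{\frac1{1+\epsilon}}(7c\iota)^{\frac\epsilon{1+\epsilon}}$. For any initial state, with probability at least $1-\delta$, Heavy-UCRL2 satisfies, for all $T\ge2$,*
$$
\Delta(T)\le20R_\Delta DS\sqrt{AT\log\frac T\delta}
+(2+4\epsilon)B\,(SA)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}
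+(\eta-R_\Delta D)_+\sqrt{8SAT}. \tag{4}
$$

The proof is in Appendix A.

**Recovering the original bound.** With $C_\epsilon=2/(2^{1/(1+\epsilon)}-1)$, the theorem of Zhuang and Sui states that
$$
\Delta(T)\le20R_\Delta DS\sqrt{AT\log\frac T\delta}+(2C_\epsilon+1)B\,(SAT)^{\frac1{1+\epsilon}}. \tag{5}
$$
Since $2^x\le1+x$ on $[0,1]$, we have $2C_\epsilon+1\ge5+4\epsilon>(2+4\epsilon)+\sqrt8$. Also $\frac\epsilon{1+\epsilon}\le\frac12\le\frac1{1+\epsilon}$. Hence (4) implies (5) whenever $\eta\le R_\Delta D+B$.

This covers exact planning, as described in their Section 3. It also covers their appendix, which takes $\eta=1$ and absorbs the planning error into a multiple of $R_\Delta D$, tacitly normalizing $R_\Delta D\ge1$. A learner who does not know $R_\Delta D$ can take $\eta=v^{1-\theta}(7c)^\theta$, which is at most $B$.

**Some condition on $\eta$ is necessary.** Take two states with deterministic actions "stay" and "switch". Staying pays $\kappa$ in the initial state and $2\kappa$ in the other, and switching pays $0$. Let $v=0$ and $\tilde r_k=\bar r$. If $\eta=1$ and $\kappa=1/T$, the zero vector passes (3) in every episode up to time $T$, so the learner never moves. Its regret is $\kappa T$, while the right side of (5) is $80\kappa\sqrt{2T\log(T/\delta)}$. Thus (5) fails for large $T$.

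**Regret must be measured with mean rewards.** The appendix of Zhuang and Sui also writes the regret as $T\rho^*-\sum_t r_t$, using realized rewards. Bound (5) is false for that quantity. Suppose every reward is symmetric with $\mathbb P(|r|>y)=y^{-3}$ for $y\ge1$. Then $\rho^*=0$ and $\mathbb P(-r_1-r_2>y)\ge y^{-3}/4$. A valid bound at $T=2$ must therefore grow polynomially in $1/\delta$, and (5) does not.

## 5 Conclusion & Discussion

The regret bound for Heavy-UCRL2 reduces to a one-step inequality and a count of visits. Heavy tails enter only through the exponent $\theta$ in the reward radius. The dependence on $SA$ and $T$ in the second term of (4) matches the lower bound stated in Theorem 6 of Zhuang and Sui. A sharp use of Jensen's inequality would give the same exponent in their argument.

The rescaling takes place only in the analysis, so the algorithm never needs to clip its optimistic rewards. The same step may be useful for other optimistic average-reward algorithms that currently assume a known reward range.

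## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Put $W=R_\Delta D$. We check that the confidence regions hold, bound the regret of one step, and sum over time.

We use the Azuma–Hoeffding inequality in the following form. If each martingale difference $X_t$ lies in an interval of length $C$ determined by the past, then $\mathbb P(\sum_{t\le n}X_t>Cy)\le e^{-2y^2/n}$ for all $y>0$.

### A.2 Confidence regions

Call episode $k$ *good* if every previously visited pair satisfies $|\hat r_k-\bar r|\le b_k$ and $\|\hat p_k-p\|_1\le d_k$.

**Lemma 1.** *With probability at least $1-\delta/8$, all episodes are good.*

*Proof.* Draw the successive outcomes of each pair in advance as an i.i.d. sequence. Fix a pair and integers $1\le n<t$, and put $x=\delta/(2At)\le1/4$. Consider the estimates formed from the first $n$ outcomes.

By (1) at level $(x/S)^7$, the reward error exceeds $b(t,n)$ with probability at most $2(x/S)^7$. The transition error $\|\hat p-p\|_1$ is twice the maximum of $\hat p(E)-p(E)$ over sets $E$ of states. It therefore exceeds $d(t,n)$ with probability at most $2^Se^{-nd(t,n)^2/2}=2^Sx^{7S}$.

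These two probabilities sum to at most $x^3/S\le\delta/(8SAt^3)$. A union bound over pairs, $n$ and $t$ gives $\frac\delta8\sum_{t\ge2}t^{-2}<\delta/8$. ∎

### A.3 Regret of one step

**Lemma 2.** *For each good episode $k$ there is a vector $w_k\in[0,W]^S$, determined by $M$ and the history at time $t_k$, such that for every $s$ and $a=\pi_k(s)$,*
$$
\rho^*-\bar r(s,a)\le p_{s,a}\cdot w_k-w_k(s)+2b_k(s,a)+Wd_k(s,a)+\frac{\eta}{\sqrt{t_k}}. \tag{6}
$$

*Proof.* Subtracting $r_{\min}$ from $\bar r$, $\tilde r_k$ and $\rho^*$ leaves (3), (6) and $\pi_k$ unchanged. So assume that $\bar r\ge0$ and $0\le\rho^*\le R_\Delta$.

Write $u=u_k$ and $g=\max(L_ku-u)$. Every pair has $\tilde r_k\ge\bar r$ and $p_{s,a}\in\mathcal P_k(s,a)$, so
$$
\bar r(s,a)+p_{s,a}\cdot u-u(s)\le g\qquad\text{for all }(s,a).
$$
Hence, along the trajectory $(x_i,y_i)_{i\ge0}$ of states and actions of any policy in $M$,
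$$
Z_n=u(x_n)+\sum_{i<n}\bigl(\bar r(x_i,y_i)-g\bigr)
$$
is a supermartingale with bounded increments. We apply this to two policies.

- For an optimal policy, divide $\mathbb EZ_n\le u(x_0)$ by $n$ and let $n\to\infty$. This gives $g\ge\rho^*\ge0$.
- For a policy leading from $s$ to $s'$ in expected time at most $D$, stop on arrival. Optional stopping and $\bar r\ge0$ give $u(s)\ge u(s')-gD$. Thus $\operatorname{sp}(u)\le gD$.

Now rescale. Choose $\lambda\in[0,1]$ with $\lambda g=\rho^*$, and set
$$
w_k=\lambda\,(u-\min u).
$$
Then $0\le w_k\le\lambda gD=\rho^*D\le W$.

Let $a=\pi_k(s)$. If $(s,a)$ is unvisited, then $d_k>2$, so the right side of (6) is at least $W\ge R_\Delta$ and (6) holds. Otherwise $\tilde r_k(s,a)\le\bar r(s,a)+2b_k(s,a)$. Let $q\in\mathcal P_k(s,a)$ attain the maximum in $(L_ku)(s)$. By (3),
$$
g\le\Bigl[\bar r(s,a)+2b_k(s,a)+\frac\eta{\sqrt{t_k}}\Bigr]+q\cdot u-u(s).
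$$
Multiply by $\lambda$. Since the bracket is nonnegative and $\lambda\le1$,
$$
\rho^*\le\Bigl[\bar r(s,a)+2b_k(s,a)+\frac\eta{\sqrt{t_k}}\Bigr]+q\cdot w_k-w_k(s).
$$
Finally, $(q-p_{s,a})\cdot w_k\le\frac W2\|q-p_{s,a}\|_1\le Wd_k(s,a)$, which gives (6). ∎

### A.4 Total regret

Let $k(t)$ be the episode containing step $t$, and put $n_t=N^+_{k(t)}(s_t,a_t)$.

**Lemma 3.** *For $0<\gamma<1$,*
$$
\sum_{t=1}^Tn_t^{-\gamma}\le\frac{(2SA)^\gamma\,T^{1-\gamma}}{1-\gamma}.
$$

*Proof.* If step $t$ is the $i$-th visit to its pair, the rule ending an episode gives $i\le2n_t$. So for any $y>0$, at most $2SAy$ steps have $n_t\le y$. The $j$-th smallest of $n_1,\dots,n_T$ is therefore at least $j/(2SA)$. Now use $\sum_{j\le T}j^{-\gamma}\le T^{1-\gamma}/(1-\gamma)$. ∎

*Proof of Theorem 1.* Write $\ell=\log(T/\delta)$, and set $w_k=0$ in episodes that are not good. The variables
$$
X_t=p_{s_t,a_t}\cdot w_{k(t)}-w_{k(t)}(s_{t+1})
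$$
are martingale differences, each lying in an interval of length $W$ determined by the past. Hence $\sum_{t\le T}X_t>W\sqrt{T\ell}$ has probability at most $(\delta/T)^2$. These probabilities sum over $T\ge2$ to less than $2\delta/3$. By Lemma 1, with probability at least $1-\delta$, all episodes are good and $\sum_{t\le T}X_t\le W\sqrt{T\ell}$ for all $T\ge2$. We work on this event.

Let $Q=\sum_{t\le T}n_t^{-1/2}$, so that $Q\le\sqrt{8SAT}$ by Lemma 3. At step $t$, the first two terms on the right of (6) equal
$$
X_t+\bigl[w_{k(t)}(s_{t+1})-w_{k(t)}(s_t)\bigr].
$$
The brackets telescope to at most $W$ per episode. Every episode before the last plays some pair $N_k^+$ times, and so contributes at least $\sqrt{N_k^+}\ge1$ to $Q$. The brackets therefore total at most $W(Q+1)$.

Sum (6) over $t\le T$, using (2) and $n_t\le t_{k(t)}\le T$:
$$
\Delta(T)\le2B\sum_{t=1}^Tn_t^{-\theta}+\bigl(W\,d(T,1)+W+\eta\bigr)Q+W+W\sqrt{T\ell}. \tag{7}
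$$

It remains to read off the constants. By Lemma 3 and $2^\theta\le1+\theta$, the first term of (7) is at most
$$
2\,\frac{1+\theta}{1-\theta}\,B\,(SA)^\theta T^{1-\theta}=(2+4\epsilon)B\,(SA)^\theta T^{1-\theta},
$$
which is the second term of (4). Writing $\eta\le W+(\eta-W)_+$ splits off the third term of (4).

Suppose $T\ge3A$. Then $\ell\ge1$ and $d(T,1)\le\sqrt{28S\ell}$. Since $S\ge2$, what remains of (7) is at most
$$
W\Bigl[\bigl(\sqrt{28S\ell}+2\bigr)\sqrt{8SAT}+1+\sqrt{T\ell}\Bigr]
\le\Bigl(\sqrt{224}+4+\tfrac12+\tfrac12\Bigr)WS\sqrt{AT\ell}
\le20\,WS\sqrt{AT\ell}.
$$

If instead $2\le T<3A$, then $\ell\ge\log2$, and directly $\Delta(T)\le R_\Delta T\le W\sqrt{3AT}\le20\,WS\sqrt{AT\ell}$. This proves (4) in both cases. ∎
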